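# Cleisthenes: Byzantine-resilient Distributed Training below the $2s+r_c$ Redundancy Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Redundant computation lets a parameter server recover the exact gradient sum when $s$ compute nodes are Byzantine. At compression ratio $r_c$, Solon needs redundancy $2s+r_c$, which is optimal when each node sends one deterministic, regularly encoded message. We present Cleisthenes, which needs redundancy only $s+1+\max\{s,r_c\}$ for integer $r_c$ and large models. It uses either one short broadcast from the server, with no randomness, or a single round with private keys. Both versions are exact, work for every allocation with this replication, and run in time linear in the model dimension. We prove that no amount of interaction or randomness lowers the redundancy further. For deterministic interactive mechanisms with regular encoders, we also determine the trade-off exactly in every dimension.

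## 1 Introduction

In the parameter server (PS) model, $P$ compute nodes evaluate $d$-dimensional gradients and the PS adds them up. If $s$ nodes may lie, exact recovery requires computing each gradient at several nodes. The average number of copies is the *redundancy ratio* $r$. Redundancy can also shorten the messages. If each node uploads $d_c$ numbers, the *compression ratio* is $r_c=d/d_c$.

Chen, Chen, Wang, Davidson and Dobriban [1] proved that regular encoders, a class containing all linear ones, must satisfy
$$r\ge 2s+r_c. \tag{1.1}$$
Their scheme Solon attains equality when $r$ divides $P$. Jahani-Nezhad and Maddah-Ali [2] attain the same trade-off for arbitrary allocations.

The proof of (1.1) needs the adversary to know in advance every linear form that the honest nodes will report. We ask for the optimal trade-off when a few of these forms are chosen later by the PS, or depend on private keys. The adversary still has unlimited computing power, knows all the data, and reads every upload. We show that either change raises the best compression ratio at redundancy $r\ge 2s+1$ from $r-2s$ to $r-s-o(1)$ as $d\to\infty$.

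**Example.** Three nodes, one of them Byzantine, each compute the gradient sum $(a,b)$, with $a,b\in\mathbb R^{d/2}$. Here (1.1) permits no compression. Let the nodes send $a$, $b$ and $a+b$, and call their errors $n_1,n_2,n_3$. The PS can compute $\sigma=n_1+n_2-n_3$. If $\sigma=0$, nobody lied. Otherwise the PS broadcasts an index $i$ with $\sigma_i\ne0$, and every node returns $a_i+2b_i$. A majority vote gives this number, and hence $(n_1+2n_2)_i/\sigma_i$. This ratio is $1$, $2$ or $0$ according to whether node $1$, $2$ or $3$ lied. Each node has uploaded $d/2+1$ numbers, which is optimal by Theorem 2. ∎

**Contributions.** Let $\rho\le r$ be the smallest number of copies of any gradient. The count $d_c$ always includes the uploads of all rounds.

1. **Optimal redundancy.** For integer $r_c$ and $d_c\ge s(s+1)(r_c+1)$, the least redundancy is exactly $s+1+\max\{s,r_c\}$ (Theorem 7). Over finite fields the lower bound covers arbitrary nonlinear encoders.
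2. **The exact trade-off.** For every allocation and every $d_c\ge2$, a deterministic interactive mechanism with regular encoders exists if and only if $\rho\ge2s+1$ and $\rho\ge s+r_c+(s+1)/d_c$ (Theorem 2).
3. **Linear-time schemes.** For every allocation with $\rho\ge 2s+1$, we give a deterministic two-round scheme and a keyed one-round scheme. Each uploads $\lceil d/(\rho-s)\rceil$ numbers plus an overhead of at most $s^2$ and $2s$, respectively (Theorems 4 and 6).

Section 2 reviews earlier work. Section 3 gives the model, the bounds and the schemes, and Section 4 compares message lengths. The proofs are in Appendix A.

## 2 Related work

Gradient coding was introduced for stragglers by Tandon et al. [3] and combined with compression by Ye and Abbe [4]. Draco [5] tolerates $s$ Byzantine nodes with redundancy $2s+1$. The best upload we know of for Byzantine gradient coding is $d/(\rho-2s)$ [1, 2].

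Hofmeister et al. [6], Jain et al. [7] and Wüllner et al. [8] use interaction to reach $\rho\le2s$, with the PS computing some gradients itself. Their nodes upload at least $d$ symbols, and [8] lists the integration of compression as future work. Corollary 8 provides it.

It is known in other problems that feedback or secrecy can make an error asymptotically as cheap as an erasure. Jaggi et al. [9] show this for network coding with secrets, Kim et al. [10] for parallel links with feedback, and Yao, Liu and Kang [11] for private retrieval from replicated databases in up to $s+1$ rounds. In those problems the sender, or every database, holds the whole message. Their methods could be applied inside each block of Solon's allocation to obtain the limiting ratio $\rho-s$, and we do not claim that principle as new. Our contributions are the exact bounds at finite dimension, and the one- and two-round schemes for arbitrary allocations, where a node generally knows neither the sum nor any other node's message.

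We borrow the following tools:

- The polynomial code is that of [2, 4] in a different basis.
- Selecting from a list by a short hash appears in [12, 13].
- Lemma 3 is the pseudo-basis argument of Kurosawa and Suzuki [14], in the syndrome form of [15].
- Locating errors through a random projection comes from [1, 5].
- Our tags combine Shamir sharing [16] with linear authentication under a shared global key, as in [17].

## 3 Cleisthenes

### 3.1 Preliminaries

**Basic notations.** Write $[n]=\{1,\dots,n\}$, and let $M_{S,\cdot}$ and $M_{\cdot,I}$ denote row and column submatrices. We assume $s\ge1$. The field $\mathbb F$ is either $\mathbb R$, as in [1], or $\mathbb F_q$ with $q>P$. A large prime field models quantized gradients. A *symbol* is an element of $\mathbb F$. A *random symbol* is standard Gaussian over $\mathbb R$ and uniform over $\mathbb F_q$. All real maps are Borel measurable.

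**Reed–Solomon codes.** Fix distinct nonzero $w_1,\dots,w_P\in\mathbb F$. Each $v\in\mathbb F^P$ lists the values at these points of a unique polynomial of degree less than $P$. Let $F_av$ be the lowest $a$ of its $P$ coefficients, and $H_av$ the highest $a$. We use two standard facts.

- **(R1)** Any $a$ columns of $H_a$ are linearly independent. Indeed, a nonzero polynomial of degree less than $P-a$ is nonzero at more than $a$ of the points.
- **(R2)** If $2s<P$, a vector $e$ with at most $s$ nonzero entries can be computed from $H_{2s}e$ in $\mathrm{poly}(P)$ operations. Take any $v$ with $H_{2s}v=H_{2s}e$. It is a Reed–Solomon codeword plus $e$, so the Berlekamp–Welch decoder [18] finds $e$.

Put $H=H_s$, and let $H'$ consist of the other $s$ rows of $H_{2s}$.

### 3.2 Framework

The PS wants the sum of $g_1,\dots,g_B\in\mathbb F^d$. A *mechanism* has the following parts.

**Allocation matrix.** The matrix $A\in\{0,1\}^{P\times B}$ assigns gradient $i$ to its set of *holders* $J_i=\{j:A_{j,i}=1\}$. We have $r=B^{-1}\sum_i|J_i|$ and $\rho=\min_i|J_i|$. Node $j$ holds $\ell_j$ gradients.

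**Keys.** The PS may draw random keys, independently of the data, and give each node its key privately. Private coin flips are a special case. A mechanism with no randomness is *deterministic*.

**Encoding functions.** In each round, all nodes upload the same number of symbols. Between rounds the PS may reliably broadcast a message. A node's symbols are functions of its gradients, its key and the broadcasts so far. Each node uploads at most $d_c$ symbols in total, and $r_c=d/d_c$.

**Decoding function.** The PS computes its output from the uploads and its randomness. It computes no gradients, except in Corollary 8.

The adversary picks a set $S$ of at most $s$ nodes before the keys are drawn, and chooses their uploads. It knows the mechanism, all gradients, the keys of $S$, the broadcasts, and all honest uploads, including those of the current round.

**Definition 1.** A mechanism *tolerates $s$ adversaries with failure probability $\varepsilon$* if, for all gradients and all adversaries, it outputs $\sum_ig_i$ with probability at least $1-\varepsilon$. If $\varepsilon$ is not mentioned, it is $0$.

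The setting of [1] is the case of one round with no keys at the nodes.

### 3.3 Encoding and decoding functions

A real number can encode a whole vector, so real encoders must be restricted. We use the class introduced in [1].

**Definition 2.** The encoders are *regular* if every symbol sent by node $j$ has the form $\hat E\big((u_i^\top g_i)_{i:\,j\in J_i}\big)$. The function $\hat E$ and the vectors $u_i$ may depend on the node, the position of the symbol, the node's key and the earlier broadcasts.

**Redundancy bound.** The first bound allows keys and any number of rounds.

**Theorem 1.** *Suppose a mechanism tolerates $s$ adversaries, either over $\mathbb R$ with regular encoders, or over $\mathbb F_q$ with arbitrary encoders and failure probability less than $1/4$. Then*
$$\rho\ge2s+1\qquad\text{and}\qquad\rho>s+r_c .$$

For deterministic mechanisms we can say exactly how large the gap in the second inequality must be.

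**Theorem 2.** *Let $\mathbb F=\mathbb R$ or $q\ge dP^{2s}$. Fix any allocation and any $d_c\ge2$. A deterministic mechanism with regular encoders tolerating $s$ adversaries exists if and only if*
$$\rho\ge2s+1\qquad\text{and}\qquad\rho\ge s+r_c+\frac{s+1}{d_c}. \tag{3.1}$$
*When (3.1) holds, two rounds suffice. The PS broadcasts $\lceil\log_2(dP^{2s})\rceil$ bits, and each node answers with one symbol.*

If $d_c=1$, there is only one round and (1.1) applies. Thus, when $d>\rho-2s\ge1$, the least upload is exactly
$$\left\lceil\frac{d+s+1}{\rho-s}\right\rceil,\qquad\text{compared with}\qquad\left\lceil\frac{d}{\rho-2s}\right\rceil\ \text{ in [1, 2].}$$

### 3.4 Optimal coding schemes

The decoder behind Theorem 2 enumerates sets of $s$ nodes. We now avoid this search at the cost of a few more symbols.

**Polynomial code.** Fix a *width* $1\le\kappa\le\rho$, and let
$$V_i(z)=\prod_{j\notin J_i}(1-z/w_j).$$
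Since $V_i(0)=1$, each $x\in\mathbb F^\kappa$ determines a unique polynomial $Q$ of degree less than $\kappa$ with $V_iQ\equiv\sum_ax_az^{a-1}\pmod{z^\kappa}$. Define the $P\times\kappa$ matrix $M_i$ by $M_ix=(V_i(w_j)Q(w_j))_{j\in[P]}$. Its rows outside $J_i$ vanish, and $\deg(V_iQ)<P-\rho+\kappa$.

Suppose the holders of each gradient $i$ know a vector of length $n$. Pad it with zeros and cut it into the columns of a $\kappa\times\lceil n/\kappa\rceil$ matrix $X_i$. Node $j$ can compute and send row $j$ of $Z=\sum_iM_iX_i$, and
$$H_{\rho-\kappa}Z=0,\qquad F_\kappa Z=\sum_iX_i. \tag{3.2}$$

We use two widths.

- The *correcting code* has width $\rho-2s$. By (3.2) and (R2), it delivers a sum of length $n$ despite $s$ adversaries, using $\lceil n/(\rho-2s)\rceil$ symbols per node.
- The *bulk code* has width $k:=\rho-s$. It detects errors, but needs side information to correct them.

From now on, $M_i$, $X_i$ and $Z$ refer to the bulk code applied to the gradients. Put $m=\lceil d/k\rceil$, $F=F_k$ and $X=\sum_iX_i$. The PS receives the $P\times m$ matrix $R=Z+N$, where the rows of $N$ outside $S$ vanish. Thus
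$$HR=HN,\qquad X=F(R-N). \tag{3.3}$$

**Two rounds without randomness.** The PS finds a few columns of $N$ that determine all the others, and requests extra parity symbols only for those.

> **Algorithm 1.**
> 1. Receive $R$. Find $I\subseteq[m]$ indexing a basis of the columns of $HR$, and $C$ with $HR=HR_{\cdot,I}C$. Note that $|I|\le s$.
> 2. Broadcast $I$. Obtain $H'Z_{\cdot,I}=\sum_iH'M_i(X_i)_{\cdot,I}$ through the correcting code.
> 3. Recover $N_{\cdot,I}$ by (R2) from $HN_{\cdot,I}=HR_{\cdot,I}$ and $H'N_{\cdot,I}=H'R_{\cdot,I}-H'Z_{\cdot,I}$.
> 4. Return $F(R-N_{\cdot,I}C)$.

**Lemma 3.** *If $\rho>s$, then $I$ and $C$ from Step 1 satisfy $N=N_{\cdot,I}C$.*

**Theorem 4.** *For every allocation with $\rho\ge2s+1$, Algorithm 1 is deterministic, has linear encoders, and tolerates $s$ adversaries with*
$$d_c=\left\lceil\frac d{\rho-s}\right\rceil+\left\lceil\frac{s^2}{\rho-2s}\right\rceil .$$
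*Node $j$ uses $O(\ell_j(d+\rho^3))$ operations, and the PS uses $O(Pd)+\mathrm{poly}(P)$.*

When nobody lies, $I$ is empty and the second round is skipped.

**One round with keys.** Here the nodes append tags that encode the extra parity symbols of a secret combination of columns. No $s$ nodes may learn this combination, so it is secret-shared. The sharing raises the degree of the tags, and in general they can no longer be corrected. However, the PS can compute a subspace that contains their net error, and a second secret lets it remove that subspace.

The PS draws $f\in\mathbb F^m$, $\gamma\in\mathbb F^{3s-1}$, vectors $\xi_{n,a}\in\mathbb F^m$, and pads $\Pi\in\mathbb F^{P\times2s}$, all with independent random entries. Set
$$K_n(z)=\gamma_nf+\sum_{a=1}^s\xi_{n,a}z^a\quad(n\in[3s-1]),\qquad\Gamma=(\gamma_{t+a-1})_{t\in[2s],\,a\in[s]} .$$
The key of node $j$ consists of all $K_n(w_j)$ and row $j$ of $\Pi$. For $t\in[2s]$, define
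$$\tau_t(z)=\sum_{i=1}^BV_i(z)\sum_{a=1}^s(H'M_iX_i)_{a,\cdot}\,K_{t+a-1}(z),\qquad T_{j,t}=\tau_t(w_j).$$
Node $j$ can compute $T_{j,t}$, because $V_i(w_j)=0$ unless it holds gradient $i$. It sends row $j$ of $Z$ and row $j$ of $T+\Pi$.

> **Algorithm 2.**
> 1. Receive $R$ and the tags. Subtract $\Pi$ from the tags to get $\widetilde T$.
> 2. Compute $b=\Gamma H'Rf-(F_1\widetilde T)^\top$ and $W=(H\widetilde T)^\top$.
> 3. Find $x,\lambda\in\mathbb F^s$ with $b=\Gamma x-W\lambda$.
> 4. Use (R2) to find $e$ with at most $s$ nonzero entries, $He=HRf$ and $H'e=x$.
> 5. Solve $H\widehat N=HR$ with the nonzero rows of $\widehat N$ confined to the support of $e$. Return $F(R-\widehat N)$.

**Lemma 5.** *Let $\rho\ge2s+1$. Step 4 finds a vector whose support is exactly the set of nonzero rows of $N$, with probability $1$ over $\mathbb R$ and at least $1-2s/q$ over $\mathbb F_q$.*

**Theorem 6.** *For every allocation with $\rho\ge2s+1$, Algorithm 2 uses one round, has regular encoders, and tolerates $s$ adversaries with*
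$$d_c=\left\lceil\frac d{\rho-s}\right\rceil+2s .$$
*Its failure probability is $0$ over $\mathbb R$ and at most $2s/q$ over $\mathbb F_q$. Given the keys, node $j$ uses $O(s\ell_j(d+\rho))$ operations, and the PS uses $O(Pd)+\mathrm{poly}(P)$.*

**Optimality.** Together these results give our replacement for (1.1).

**Theorem 7.** *Let $\mathbb F=\mathbb R$, let $r_c$ be a positive integer, and let $d_c\ge s(s+1)(r_c+1)$. Suppose that*
$$r^*:=s+1+\max\{s,r_c\}\le P .$$
*Among mechanisms with regular encoders that tolerate $s$ adversaries, with any keys and any number of rounds, the least redundancy ratio is $r^*$. Each of Algorithms 1 and 2 attains it on every allocation with $r^*$ holders per gradient.*

*Over $\mathbb F_q$ with $q>\max\{P,8s\}$, the same holds among mechanisms with arbitrary encoders and failure probability less than $1/4$.*

The saving over (1.1) is $\min\{s,r_c\}-1$ copies of every gradient. Lemma 3 also gives compression below redundancy $2s+1$ in the model of [6–8].

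**Corollary 8.** *Let $\mathbb F=\mathbb F_q$, and let every gradient have exactly $\rho$ holders, where $s<\rho\le2s$. If the PS may compute $\lfloor s/(\rho-s)\rfloor$ gradients itself, then a deterministic interactive protocol tolerates $s$ adversaries with at most*
$$\lceil d/(\rho-s)\rceil+s(\rho-s)+s\lceil\log_2B\rceil$$
*uploaded symbols per node.*

## 4 Numerical comparison

The table gives the symbols uploaded per node for $s=5$ and $d=11{,}173{,}000$, the ResNet-18 setting of [1]. The entries are computed from the formulas above. We have not run training experiments.

| Redundancy | Bound of [1, 2] | Algorithm 1 | Algorithm 2 |
|---|---|---|---|
| 11 | 11,173,000 | 1,862,192 | 1,862,177 |
| 16 | 1,862,167 | 1,015,733 | 1,015,738 |
| 20 | 1,117,300 | 744,870 | 744,877 |

Tenfold compression now needs redundancy 16 instead of 20. At redundancy $2s+1$, the upload shrinks by a factor tending to $s+1$.

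## 5 Conclusion

With one short broadcast or with private keys, the optimal redundancy falls from $2s+r_c$ to $s+1+\max\{s,r_c\}$. Linear-time schemes attain this value with no divisibility condition on $P$, and further rounds or randomness cannot improve it.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

**Reductions.** Choose a gradient with exactly $\rho$ holders. Call it $g$, label its holders $1,\dots,\rho$, and set all other gradients to zero. Our attacks corrupt only holders, so the PS can simulate every other node. Let $\omega$ denote all the randomness of the mechanism.

Split each round into rounds of one symbol per node, and append dummy rounds in which honest nodes send zero. We may then assume exactly $d_c$ rounds. A transcript is a matrix $y\in\mathbb F^{\rho\times d_c}$, and the output is $D_\omega(y)$.

With regular encoders, node $j$ sends $\hat E(u_{j,t}^\top g)$ in round $t$. Let it send $u_{j,t}^\top g$ instead, and let the PS apply $\hat E$. Every attack on the new mechanism gives an attack on the old one, since a corrupted node knows its own $\hat E$. So in the regular case we may assume that honest nodes send
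$$y_{j,t}=u_{j,t}^\top g, \tag{A.1}$$
where $u_{j,t}$ is determined by $\omega$ and the first $t-1$ columns of $y$.

**The bound $\rho\ge2s+1$.** Otherwise, split the holders into two sets of size at most $s$. Let one set act honestly for $g=0$, and the other for a fixed $g\ne0$. This execution is an attack on both inputs, so it fails on one of them with probability at least $1/2$.

It remains to show $kd_c>d$, where $k=\rho-s$. Fix disjoint sets $S_1,S_2\subset[\rho]$ of size $s$.

**Finite fields.** Let $S\in\{S_1,S_2\}$. Choose $g$ uniformly, and let $S$ send independent uniform symbols. For fixed $\omega$, let $\mathcal Y_S$ be the set of transcripts of executions with correct output. Such a transcript determines both $g=D_\omega(y)$ and the symbols of $S$. Hence
$$\mathbb E_\omega|\mathcal Y_S|\ge(1-\varepsilon)q^{d+sd_c}.$$

If $y\in\mathcal Y_{S_1}\cap\mathcal Y_{S_2}$, then every node answers honestly in $y$ for the input $D_\omega(y)$. Thus $y$ is one of at most $q^d$ attack-free transcripts. Using $\varepsilon<1/4$ and $q^{sd_c}\ge2$, we get
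$$q^{\rho d_c}\ge\mathbb E_\omega|\mathcal Y_{S_1}\cup\mathcal Y_{S_2}|>\tfrac32q^{d+sd_c}-q^d\ge q^{d+sd_c}.$$
This gives $kd_c>d$.

**The real field.** Suppose $kd_c\le d$. Let $g$ be standard Gaussian, and let $S\in\{S_1,S_2\}$ send independent standard Gaussians. By Fubini's theorem, we can fix $\omega$ so that $D_\omega(y)=g$ almost surely for both choices of $S$. Let $\mu_S$ be the law of $y$.

Reveal the entries of $y$ one at a time, round by round. By induction and (A.1), the conditional law of $g$ is the standard Gaussian on the affine subspace defined by the honest entries revealed so far. The full transcript determines $g$, so the final subspace is almost surely a point. Therefore $kd_c=d$, and the $kd_c$ honest linear forms are almost surely independent.

It follows that each entry of $y$, given the earlier entries, is almost surely a nondegenerate Gaussian. By induction on the number of entries, $\mu_S$ has an almost everywhere positive density. In particular, $\mu_{S_1}$ and $\mu_{S_2}$ have the same null sets.

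Take $j\in S_1$. The identity $y_{j,1}=u_{j,1}^\top D_\omega(y)$ holds $\mu_{S_2}$-almost surely, because $j$ is honest there. It therefore holds $\mu_{S_1}$-almost surely. So $y_{j,1}=u_{j,1}^\top g$ almost surely when $S_1$ is corrupted. But then $y_{j,1}$ is a standard Gaussian independent of $g$, while $u_{j,1}$ is a constant vector. This is a contradiction. ∎

### A.2 Proof of Theorem 2

Put $\kappa=\rho-2s$. The second inequality of (3.1) is equivalent to
$$d\le k(d_c-1)+\kappa-1. \tag{A.2}$$

**Sufficiency.** Let $d'=\min\{d,k(d_c-1)\}$. In the first round, apply the bulk code to the first $d'$ coordinates. This takes at most $d_c-1$ symbols per node.

For each $U\subset[P]$ of size $s$, (R1) gives a unique matrix $N^U$ supported on the rows $U$ with $HN^U=HR$. From $F(R-N^U)$ the PS reads off a candidate $x^U\in\mathbb F^{d'}$. By (3.3), this candidate is correct whenever $U\supseteq S$.

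Let $h_\theta(x)=\sum_{n=1}^{d'}x_n\theta^{n-1}$. Two distinct candidates have equal hashes for fewer than $d$ values of $\theta$, and there are fewer than $P^{2s}$ pairs. So a fixed set of $dP^{2s}$ field elements contains some $\theta$ that separates all distinct candidates. The PS broadcasts its index.

For each gradient, the holders form the hash of its first $d'$ coordinates and append its other $d-d'$ coordinates. By (A.2), this vector has length at most $\kappa$. The correcting code delivers the sum of these vectors with one symbol per node. Since $h_\theta$ is linear, the first entry of the sum identifies the correct candidate. The other entries complete the gradient sum.

**Necessity.** Theorem 1 gives $\kappa\ge1$. Use the reductions of Section A.1, and suppose that (A.2) fails:
$$d\ge k(d_c-1)+\kappa .$$

Let $y\in\mathbb F^{\rho\times(d_c-1)}$ be a possible transcript of all rounds but the last. It determines every $u_{j,t}$, including the last-round forms $L_j(g)=u_{j,d_c}^\top g$. For $S\subset[\rho]$ of size $s$, define
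$$\mathcal C_S(y)=\{g:\ u_{j,t}^\top g=y_{j,t}\ \text{ for all }j\notin S,\ t<d_c\}.$$
These are the inputs on which corrupting $S$ can produce $y$. If nonempty, $\mathcal C_S(y)$ is an affine space of dimension at least $\kappa$.

Correctness of the mechanism implies
$$g\in\mathcal C_S(y),\quad g'\in\mathcal C_{S'}(y),\quad L_j(g)=L_j(g')\ \text{ for all }j\notin S\cup S'\quad\Longrightarrow\quad g=g'. \tag{A.3}$$
To see this, complete $y$ with the answers $L_j(g)$ for $j\notin S$ and $L_j(g')$ for $j\in S$. The resulting transcript arises both from $g$ with $S$ corrupted and from $g'$ with $S'$ corrupted.

**Claim.** *Suppose $\mathcal C_S(y)\ne\emptyset$ for every $S$ of size $s$. Then, for every such $S$:*

1. *the $k(d_c-1)$ forms defining $\mathcal C_S(y)$ are linearly independent;*
2. *each $g\in\mathcal C_S(y)$ satisfies $u_{j,t}^\top g=y_{j,t}$ for all $j\in[\rho]$ and $t<d_c$.*

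*Proof.* Fix $S$, and drop $y$ from the notation. By (A.3) with $S'=S$, the map $(L_j)_{j\notin S}$ is injective on $\mathcal C_S$. Since $\dim\mathcal C_S\ge\kappa$, there is a set $U\subseteq[\rho]\setminus S$ of size $\kappa$ such that $L_U=(L_j)_{j\in U}$ maps $\mathcal C_S$ onto $\mathbb F^\kappa$. The set $S'=[\rho]\setminus(S\cup U)$ has size $s$.

Take any $g'\in\mathcal C_{S'}$. The set $\{g\in\mathcal C_S:L_U(g)=L_U(g')\}$ is a nonempty affine space of dimension $\dim\mathcal C_S-\kappa$. By (A.3), it equals $\{g'\}$. Hence $\dim\mathcal C_S=\kappa$ and $\mathcal C_{S'}\subseteq\mathcal C_S$.

The forms defining $\mathcal C_S$ thus have rank $d-\kappa\ge k(d_c-1)$, which proves part 1. Since $\dim\mathcal C_{S'}\ge\kappa$, we also have $\mathcal C_{S'}=\mathcal C_S$. Every node lies outside $S$ or outside $S'$, which proves part 2. ∎

First apply the Claim to $y=0$, for which every $\mathcal C_S(y)$ contains $0$. Part 1 shows that the defining forms are independent for every $S$.

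Now let $y'$ be zero except for $y'_{1,d_c-1}=1$. This entry exists because $d_c\ge2$, and $y'$ arises from $g=0$ with node $1$ corrupted. The forms of the first $d_c-1$ rounds depend only on the first $d_c-2$ columns, so they are the same for $y'$ as for $0$. By their independence, every $\mathcal C_S(y')$ is nonempty, and the Claim applies to $y'$.

Choose $S$ containing node $1$. Then $0\in\mathcal C_S(y')$, and part 2 gives $y'_{1,d_c-1}=0$. This is a contradiction. ∎

### A.3 Proof of Lemma 3

By (3.3), $H(N-N_{\cdot,I}C)=HR-HR_{\cdot,I}C=0$. Every column of $N-N_{\cdot,I}C$ is supported on $S$, so it vanishes by (R1). ∎

### A.4 Proof of Theorem 4

The matrix $H'M_i(X_i)_{\cdot,I}$ has at most $s^2$ entries. It is linear in $g_i$, and every holder of $g_i$ can compute it once $I$ is broadcast. Step 2 therefore succeeds with at most $\lceil s^2/(\rho-2s)\rceil$ symbols per node. Step 3 succeeds by (R2). Step 4 returns $X$ by Lemma 3 and (3.3).

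The matrices $M_i$ and $H'M_i$ depend only on the allocation and are precomputed. For each gradient it holds, a node spends $O(km)$ operations in the first round and $O(s^2k)$ in the second. The PS spends $O(sPm)$ on $HR$ and $N_{\cdot,I}C$, $O(s^2m)$ on elimination, and $O(kPm)$ on applying $F$. Its other work is $\mathrm{poly}(P)$. The stated bounds follow from $s<k$ and $km<d+k$. ∎

### A.5 Proof of Lemma 5

Fix the gradients and the adversary's coins. Enlarge $S$ to size $s$, letting the added nodes act honestly. Write $\widetilde T=T+N'$, where the rows of $N'$ outside $S$ vanish. Let $S_0$ be the set of nonzero rows of $N$.

**The linear system.** We have $\deg\tau_t\le P-\rho+s<P-s$, so $HT=0$ and $W=(HN')^\top$. Since $V_i(0)=1$ and $K_n(0)=\gamma_nf$,
$$(F_1T)^\top=(\tau_t(0))_{t\in[2s]}=\Gamma H'Zf .$$
By (R1), there is $\lambda_0\in\mathbb F^s$ such that the row vectors $\lambda_0^\top H$ and $F_1$ agree on $S$. Then $(F_1N')^\top=W\lambda_0$, and so
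$$b=\Gamma H'Nf-W\lambda_0 .$$

Extend a basis of the column space of $W$, by a fixed rule, to $s$ independent columns $W_0\in\mathbb F^{2s\times s}$. Define
$$\Delta(\gamma,f)=\det[\,\Gamma\ \ W_0\,]\cdot\prod_{j\in S_0}N_{j,\cdot}f .$$
Suppose $\Delta(\gamma,f)\ne0$. Then $\Gamma$ is injective and its column space meets that of $W$ only in $0$. Every solution in Step 3 therefore has $x=H'Nf$. Step 4 returns $e=Nf$, whose support is $S_0$. It remains to bound the probability that $\Delta(\gamma,f)=0$.

**The adversary's view.** Let $v$ consist of the keys of $S$ and the padded tags of the honest nodes. The honest bulk messages are fixed, and the correct tags of $S$ are determined by its keys. Thus $N$, $N'$ and $W_0$ are functions of $v$.

For fixed $(\gamma,f)$, the map $(\xi,\Pi)\mapsto v$ is an affine bijection. Indeed, the matrix $(w_j^a)_{j\in S,\,a\in[s]}$ is invertible, so the values $K_n(w_j)$ for $j\in S$ correspond bijectively to $\xi$. Once $\xi$ is fixed, the rest of $v$ is a translate of $\Pi$.

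Over $\mathbb F_q$, it follows that $(\gamma,f)$ is uniform and independent of $v$. Over $\mathbb R$, it follows that $(\gamma,f,v)$ has a joint density.

**The polynomial is nonzero.** Fix $v$. Then $\Delta$ is a polynomial in $(\gamma,f)$ of degree at most $2s$, and its linear factors in $f$ are nonzero. We show that the determinant is also a nonzero polynomial.

The vectors $\nu_j=(1,w_j,\dots,w_j^{2s-1})^\top$, $j\in[P]$, span $\mathbb F^{2s}$. Choose a set $U$ of $s$ indices whose vectors complete $W_0$ to a basis. At the point $\gamma_n=\sum_{j\in U}w_j^{n-1}$ we have
$$\Gamma=[\nu_j]_{j\in U}\cdot(w_j^{a-1})_{j\in U,\,a\in[s]} .$$
The second factor is an invertible Vandermonde matrix, so $\det[\,\Gamma\ \ W_0\,]\ne0$ at this point.

Over $\mathbb F_q$, the Schwartz–Zippel lemma now gives $\Pr[\Delta=0\mid v]\le2s/q$. Over $\mathbb R$, the zero set of $\Delta$ is Lebesgue-null for every $v$. By Fubini's theorem and the joint density, $\Pr[\Delta=0]=0$. ∎

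### A.6 Proof of Theorem 6

On the event of Lemma 5, (R1) and (3.3) give $\widehat N=N$, so the output is $X$. Each node sends $m+2s$ symbols. Given its key, each symbol is an affine function of its gradients, so the encoders are regular.

Node $j$ computes $\sum_iV_i(w_j)H'M_iX_i$ in $O(\ell_jskm)$ operations, and then its tags in $O(s^2m)$. The PS computes $Rf$, $HR$, $\widehat N$ and the output in $O(kPm)$ operations. Its other work is $\mathrm{poly}(P)$. ∎

### A.7 Proof of Theorem 7

Since $\rho$ and $r_c$ are integers, Theorem 1 gives $r\ge\rho\ge\max\{2s+1,\,s+r_c+1\}=r^*$.

Conversely, give every gradient $r^*$ holders. Then $k\ge r_c+1$, and so
$$\left\lceil\frac dk\right\rceil\le\left\lceil\frac{r_cd_c}{r_c+1}\right\rceil=d_c-\left\lfloor\frac{d_c}{r_c+1}\right\rfloor\le d_c-s(s+1).$$
The overheads in Theorems 4 and 6 are at most $s^2$ and $2s$. Neither exceeds $s(s+1)$, so both algorithms fit in $d_c$ symbols. Over $\mathbb F_q$, the condition $q>8s$ makes the failure probability of Algorithm 2 less than $1/4$. ∎

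### A.8 Proof of Corollary 8

We use the following result of [8, Section III]. Under the hypotheses of the corollary, a deterministic interactive protocol recovers a sum of vectors in $\mathbb F_q^n$ despite $s$ adversaries. Each node uploads at most $n+s\lceil\log_2B\rceil$ symbols, and the PS computes at most $\lfloor s/(\rho-s)\rfloor$ of the summands.

Run Step 1 of Algorithm 1 and broadcast $I$. Apply the cited protocol to the summands $(X_i)_{\cdot,I}$, which have at most $sk$ entries. The PS can obtain any one of them by computing $g_i$. The protocol returns $X_{\cdot,I}$, and hence $FN_{\cdot,I}=FR_{\cdot,I}-X_{\cdot,I}$. By Lemma 3,
$$X=FR-(FR_{\cdot,I}-X_{\cdot,I})\,C .$$
Adding the $\lceil d/k\rceil$ bulk symbols gives the stated upload. ∎

## Appendix B. Potential limitations

By (1.1), the improvement requires interaction or randomized encoders, and each has a cost. Algorithm 1 adds a round trip whenever it detects an attack. Algorithm 2 needs a private key of $(3s-1)m+2s$ symbols per node, which is not counted in the upload $d_c$.

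If the corrupted set is fixed throughout training, only the $2s$ pads per node need to be renewed in each iteration. To see this, consider the run in which the PS always uses the true sum. Its gradients are independent of the keys, so Section A.5 applies with all earlier pads and padded tags visible to the adversary added to $v$. The actual run agrees with this one until the first failure, and a union bound over iterations applies. If the corrupted set changes between iterations, the whole key must be renewed. Algorithm 1 needs no such precaution.

The term $(s+1)/d_c$ in Theorem 2 is proved for regular encoders and rounds in which all nodes speak. Over $\mathbb R$ we assume exact arithmetic, as [1] does, and make no claim about floating-point stability. The finite-field schemes have no rounding error after quantization.
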